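# RANDOM MLOT: A CUBE-ROOT LAW AND THE COLLAPSE OF INTERMEDIATE DISTRIBUTIONS IN MULTI-LAYERED OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-layered optimal transport (MLOT) sends a source distribution to a target through layers whose distributions are left free. These distributions can be computed, but little is known about their shape or their dependence on depth and regularization. We determine both, together with the optimal value, for deep networks with independent random costs. One scalar optimization problem accounts for the width, the depth, the node capacities and both entropic regularizers. For exponential costs and $K$ steps between wide layers, the normalized optimal cost is $K+(\frac32+o(1))(\pi^2K)^{1/3}$. Although the source and target are uniform, almost every intermediate distribution collapses onto a fraction $\exp(-(1+o(1))(\pi^2K)^{1/3})$ of its layer. In deep networks, the bias of entropic MLOT scales as the $2/3$ power of the regularization. The Schrödinger bridge on the same network has a phase transition: regularization strengthens the collapse below a critical value and suppresses it above that value.

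## 1 INTRODUCTION

The typical behavior of two-layer optimal transport has a classical reference model, the random assignment problem. With independent standard exponential costs, the expected cost of matching $n$ sources to $n$ targets tends to $\pi^2/6$ [3; 17].

MLOT [5] inserts layers between the source and the target and optimizes over the mass they carry. The intermediate distributions are its main output. In [5] they represent retrieved items, inliers and interpolated images. That work regularizes the couplings and the intermediate distributions by entropy, allows node capacities, studies the limit of vanishing regularization, and suggests a connection with Schrödinger bridges. It leaves open what the intermediate distributions look like, how fast the regularization bias vanishes, and how close the connection with bridges is.

We answer these questions for random costs. The answers come from a competition that does not exist with two layers. Cheap stretches of the network are rare, so the flow gains by merging onto them. Since both end distributions are prescribed, it must also pay to merge and to separate again. Concentrating on a fraction $e^{-w}$ of each layer turns out to have an excess cost of $w+\chi K/w^2$, for an explicit constant $\chi$. The regularizers change the coefficient of the first term, and capacities restrict the range of $w$. **The contributions are:**

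1) We find the optimal value of random MLOT, with the sharp constant in its first correction. The estimate is uniform in width, depth, capacity and regularization, and holds for a broad class of cost distributions.

2) We prove that every optimizer collapses. In almost every layer, almost all mass lies on nodes that carry $e^{(1+o(1))w}$ times their uniform share.

3) We obtain the sharp regularization bias, and we prove a phase transition for the Schrödinger bridge that distinguishes it from entropic MLOT.

## 2 Preliminaries and Related Work

**Multi-Layered Optimal Transport.** Sinkhorn algorithms for chains of couplings are studied in [5; 21]. We study the optimizer itself. The closest random model is that of Aldous [4], who examines the cost of flows through sparse random layers by the non-rigorous cavity method.

**Random Assignment.** The limit $\pi^2/6$ was predicted in [17] and proved in [3]. We use two further facts about the optimal assignment cost of an $n\times n$ standard exponential matrix. Its mean is $\sum_{i\le n}i^{-2}$ [16; 19], and its variance is bounded in $n$ [20].

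**Branching Random Walks.** As the width tends to infinity, the paths leaving one source form a branching random walk. In the notation of Section 3, its cheapest path of length $K$ costs $bK+\frac32\log K+O(1)$ in probability [1]. Thus the correction is logarithmic when the target is free. A cube root is known for another functional, the smallest possible maximal excess along a path, which is asymptotic to $(3\chi K)^{1/3}$ [13; 14]. Our correction $(\frac{27}{4}\chi K)^{1/3}$ concerns total cost and comes from prescribing both marginals. The critical temperature in Theorem 3 is that of polymers on trees [9].

**Long Paths of Small Average Cost.** Corrections of the form $\chi/\log^2 N$ go back to Brunet and Derrida [7]. They are proved for branching with selection [6] and for minimum mean-weight cycles [11]. Related estimates hold for long light paths in the complete graph [2; 10]. Single optimal paths in complete layered graphs are studied in [8]. The per-layer term in our capacity-limited regime is the counterpart of these results. We borrow from [10; 11] the idea of applying the second moment method to paths of restricted range. To our knowledge, the cube-root transport cost, the entropic formula and the collapse theorem are new.

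## 3 Random Multi-Layered Optimal Transport

### 3.1 The model and its entropic regularization

**Formulation.** There are layers $V_0,\dots,V_K$ of $n$ nodes each, so $K$ counts couplings. A feasible plan consists of nonnegative matrices $\mathbf P_1,\dots,\mathbf P_K$ and probability vectors $\mathbf a_k$ such that
$$\mathbf P_k\mathbf 1=\mathbf a_{k-1},\quad \mathbf P_k^\top\mathbf 1=\mathbf a_k\quad(1\le k\le K),\qquad \mathbf a_k\le B/n\quad(0<k<K).$$
Here $1\le B\le n$, and $B=n$ means that there is no capacity constraint. The end distributions are deterministic and satisfy $\mathbf a_0,\mathbf a_K\le\beta/n$ for a fixed $\beta\ge4$.

For a vector or matrix $\mathbf p$, put $D(\mathbf p)=\sum_i p_i\log(np_i)$. Let $\mathrm{OPT}$ be the minimum of
$$F=\sum_{k=1}^K\langle\mathbf C_k,\mathbf P_k\rangle+\varepsilon\sum_{k=1}^K D(\mathbf P_k)+\tau\sum_{k=1}^{K-1}D(\mathbf a_k).\tag{1}$$
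Up to an additive constant, this is the objective of [5]. We allow
$$\varepsilon\ge0,\qquad\sigma:=\varepsilon+\tau\ge0.$$
This includes the linear program ($\varepsilon=\tau=0$), entropic MLOT ($\tau\ge0$), and the Schrödinger bridge ($\tau=-\varepsilon$; see Eq. 3).

**Random costs.** The entries of the matrices $\mathbf C_k$ are independent, with
$$\mathbb P(\mathbf C_k(u,v)>z)=e^{-M(z)/n},\qquad z\ge0.$$
The fixed function $M$ is continuous and nondecreasing, with $M(0)=0$. At infinity it grows at least linearly and at most polynomially. Thus a node has about $M(z)$ outgoing edges of cost at most $z$. Define
$$L(\theta)=\int e^{-\theta z}\,dM(z),\qquad f(\theta)=-\frac{\log L(\theta)}{\theta}.$$
The function $f$ tends to $-\infty$ at zero and approaches $\inf\operatorname{supp}dM$ from above at infinity. Also $(\theta^2f')'=-\theta(\log L)''<0$. Hence $f$ increases to a unique maximum and then decreases.

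We choose the unit of cost so that the maximizer is $\theta=1$, and measure $\varepsilon,\tau$ in that unit. Set
$$b=f(1),\qquad \nu(dz)=e^{b-z}\,dM(z),\qquad \chi=\frac{\pi^2}{2}\operatorname{Var}(\nu).$$
Then $\nu$ is a probability measure with exponential moments near zero. Its mean is $b$, because $f'(1)=0$.

Exponential costs of mean $en$ give $b=1$ and $\chi=\pi^2/2$. More generally, $M(z)\propto z^d$ with $d\ge1$ is the usual mean-field model of distances in dimension $d$. It gives $b=d$ and $\chi=\pi^2d/2$.

**Plans as path measures.** Glue the couplings into a Markov chain $\mu$ on paths $(v_0,\dots,v_K)$. Write $\langle X\rangle$ for expectation under $\mu$, $\mathbb E$ for expectation over costs, and $H$ for Shannon entropy. Put
$$S_k=\sum_{i=1}^k\big(\mathbf C_i(v_{i-1},v_i)-b\big),\qquad G=H(\mu)-\log n,\qquad \bar D=\frac1K\sum_{k=1}^{K-1}D(\mathbf a_k).\tag{2}$$
Since $H(\mu)=\sum_{k=1}^KH(\mathbf P_k)-\sum_{k=1}^{K-1}H(\mathbf a_k)$, the objective becomes
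$$F-bK=\langle S_K\rangle-\varepsilon G+\sigma K\bar D.\tag{3}$$

### 3.2 The optimal value and the intermediate distributions

Define
$$\kappa=1-\varepsilon+\sigma K,\qquad \Psi=\min_{0<x\le\log B}\Big(\kappa x+\frac{\chi K}{x^2}\Big).\tag{4}$$
For $\varepsilon<1$ and $B>1$, the minimum is attained at
$$w=\min\big\{\log B,\ (2\chi K/\kappa)^{1/3}\big\}.$$
Put $\eta=w^{-1/2}\log w$.

**Theorem 1** (Optimal value)**.** *Fix $\varepsilon_0<1$. There are constants $C,w_0$, depending only on $M,\beta,\varepsilon_0$, such that whenever $\varepsilon\le\varepsilon_0$ and $w\ge w_0$,*
$$\mathbb E\,\big|\mathrm{OPT}-bK-\Psi\big|\le C\eta\,\Psi.$$

The upper bound is proved in Appendix C and the lower bound in Appendix D. The relative error tends to zero whenever $K\to\infty$, $B\to\infty$ and $\sigma\to0$. No relation between these three rates is required.

**Theorem 2** (Collapse)**.** *Under the same assumptions, every measurable choice of optimizer satisfies*
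$$\mathbb E\,\frac1K\sum_{k=1}^{K-1}\sum_{v\in V_k}\mathbf a_k(v)\,\Big|\frac{\log(n\mathbf a_k(v))}{w}-1\Big|\le C\sqrt\eta.\tag{5}$$
*Its transport cost, without the entropy terms, satisfies*
$$\mathbb E\,\Big|\sum_{k=1}^K\langle\mathbf C_k,\mathbf P_k\rangle-bK-w-\frac{\chi K}{w^2}\Big|\le C\sqrt\eta\,\Psi.\tag{6}$$

The proof is in Appendix E. By Markov's inequality, Eq. 5 has the following meaning as $w\to\infty$. With high probability, in all but $o(K)$ layers, a $1-o(1)$ share of the mass lies on $ne^{-(1+o(1))w}$ nodes, each carrying $e^{(1+o(1))w}/n$.

**Origin of the formula.** The lower bound combines three facts, each valid up to smaller errors. A flow that merges and separates again must use many paths, so $G\ge\bar D$. If $S$ has local range $r$ along these paths, counting them gives $\langle S_K\rangle\ge G+\chi K/r^2$. Finally, only a fraction $e^{-r}$ of the nodes lie on a short segment along which $S$ drops by $r$, so $\bar D\ge r$. The upper bound constructs a flow that saturates all three inequalities.

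### 3.3 A phase transition for the Schrödinger bridge

The behavior changes when $\varepsilon$ crosses $1$.

**Theorem 3** (The phase $\varepsilon>1$)**.** *Fix $\varepsilon>1$, and let $\tau=-\varepsilon$ and $B=n$. There are positive constants $c,C,K_0$, depending only on $M,\beta,\varepsilon$, such that for $K_0\le K\le n^c$ the optimizer satisfies*
$$\mathbb E\,\big|\mathrm{OPT}-Kf(1/\varepsilon)\big|\le C\log K,\qquad \mathbb E\max_kD(\mathbf a_k)\le C\log K.$$

The proof is in Appendix F. For wide layers and $\varepsilon<1$, the bridge has $w=(2\chi K/(1-\varepsilon))^{1/3}$, which increases with $\varepsilon$. Above $\varepsilon=1$, the entropy deficit of every layer is at most logarithmic in the depth.

## 4 Consequences for MLOT

The table specializes the results to exponential costs of mean $en$. Entries are asymptotic equivalents as $w\to\infty$. Except in the second row, $B=n$ and the layers are wide enough that the constraint in Eq. 4 is inactive.

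| Problem | Collapse exponent $w$ | $\mathrm{OPT}-K$ |
|---|---|---|
| Linear program | $(\pi^2K)^{1/3}$ | $\frac32(\pi^2K)^{1/3}$ |
| Linear program, $\pi^2K\ge\log^3B$ | $\log B$ | $\log B+\dfrac{\pi^2K}{2\log^2B}$ |
| Entropic MLOT, $1/K\ll\sigma\ll1$ | $(\pi^2/\sigma)^{1/3}$ | $\frac32(\pi\sigma)^{2/3}K$ |
| Schrödinger bridge, fixed $\varepsilon<1$ | $\big(\pi^2K/(1-\varepsilon)\big)^{1/3}$ | $\frac32\big(\pi^2(1-\varepsilon)^2K\big)^{1/3}$ |

**Depth versus width.** In the unregularized, uncapacitated problem, a typical layer uses only $n^{o(1)}$ nodes for almost all of its mass once $K\ge\log^3n/\pi^2$.

**Regularization bias.** In the third row, Eq. 6 shows that the regularized plan pays an extra $(\frac12+o(1))(\pi\sigma)^{2/3}$ in transport cost per step. This gives a sharp rate, in this regime, for the limit considered in [5, Proposition 1].

More generally, suppose that the constraint in Eq. 4 is inactive with and without regularization. Then regularization multiplies the transport cost in excess of $bK$ by a factor asymptotic to
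$$\tfrac13\big(2\kappa^{-1/3}+\kappa^{2/3}\big).$$
For $\tau\ge0$, this factor tends to one exactly when $(\varepsilon+\tau)K\to0$.

**MLOT versus bridges.** Fix a small $\varepsilon>0$ and let the depth grow. MLOT with $\tau=0$ has an average entropy deficit of order $\varepsilon^{-1/3}$. For the bridge on wide layers, the deficit grows like $K^{1/3}$. The two regularizations therefore produce very different intermediate distributions.

## 5 Conclusion and Limitations

For deep networks with independent costs, Eq. 4 determines the value of MLOT and the concentration of its intermediate distributions. The results assume equal widths and end distributions of bounded density. They do not cover the critical bridge $\varepsilon=1$, or the correlated costs that arise from point clouds and learned features.

## References

[1] E. Aïdékon. Convergence in law of the minimum of a branching random walk. *Annals of Probability*, 41, 2013.

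[2] E. Aïdékon and Y. Hu. Average-weight percolation on the complete graph. arXiv:2512.23266, 2025.

[3] D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 18, 2001.

[4] D. Aldous. Cost-volume relationships for flows through a disordered network. arXiv:cond-mat/0502346, 2005.

[5] Anonymous. MLOT: Generalizing the bipartite structure to a multi-layered framework for optimal transport. Manuscript under review.

[6] J. Bérard and J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics*, 298, 2010.

[7] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56, 1997.

[8] F. Comets, J. Quastel, and A. F. Ramírez. Last passage percolation and traveling fronts. *Journal of Statistical Physics*, 152, 2013.

[9] B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *Journal of Statistical Physics*, 51, 1988.

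[10] J. Ding and S. Goswami. Percolation of averages in the stochastic mean field model: the near-supercritical regime. arXiv:1501.03579, 2015.

[11] J. Ding, N. Sun, and D. B. Wilson. Supercritical minimum mean-weight cycles. arXiv:1504.00918, 2015.

[12] M. Dyer, A. Frieze, and C. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 35, 1986.

[13] M. Fang and O. Zeitouni. Consistent minimal displacement of branching random walks. *Electronic Communications in Probability*, 15, 2010.

[14] G. Faraud, Y. Hu, and Z. Shi. Almost sure convergence for stochastically biased random walks on trees. *Probability Theory and Related Fields*, 154, 2012.

[15] R. Hardy and S. C. Harris. A spine approach to branching diffusions with applications to $L^p$-convergence of martingales. *Séminaire de Probabilités XLII*, 2009.

[16] S. Linusson and J. Wästlund. A proof of Parisi's conjecture on the random assignment problem. *Probability Theory and Related Fields*, 128, 2004.

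[17] M. Mézard and G. Parisi. Replicas and optimization. *Journal de Physique Lettres*, 46, 1985.

[18] A. A. Mogul'skii. Small deviations in a space of trajectories. *Theory of Probability and its Applications*, 19, 1974.

[19] C. Nair, B. Prabhakar, and M. Sharma. Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Structures & Algorithms*, 27, 2005.

[20] J. Wästlund. The variance and higher moments in the random assignment problem. *Linköping Studies in Mathematics*, 8, 2005.

[21] K. Watanabe and N. Isobe. Sinkhorn algorithm for sequentially composed optimal transports. arXiv:2412.03120, 2024.

## A Random Walks in a Strip

Positive constants $c,C$ may change from line to line. The *range* of a sequence is its maximum minus its minimum.

One edge cost has law $n^{-1}e^{-M(z)/n}dM(z)$. Summing over paths of $t$ edges with one prescribed node therefore gives, for every $\Phi\ge0$,
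$$\mathbb E\sum_{\text{paths}}e^{-\sum_i(z_i-b)}\,\Phi(z_1,\dots,z_t)\le\int\Phi\,d\nu^{\otimes t},\tag{7}$$
where the $z_i$ are the edge costs. If $\Phi$ vanishes whenever some $z_i>z_*$, the left side is at least $e^{-tM(z_*)/n}$ times the right side.

The next lemma is a quantitative version of the small-deviation estimate in [18]. We prove it with the sine functions familiar from [7].

**Lemma 1.** *Let $x$ be large and $0\le\lambda\le\chi/x^2$. Consider a walk with independent steps $X=z-b-\lambda$, where $z\sim\nu$.*

*(i) The probability that its range over $t$ steps is at most $x$ is at most*
$$Cx^2\exp\big(-\chi t/x^2+Ct\log x/x^3\big).$$

*(ii) Let $t\ge x^2$, and start the walk at $1$. The probability that it stays in $[0,x]$ for $t$ steps and ends above $x-3\sqrt x$ is at least*
$$\exp\big(-\chi t/x^2-Ct/x^3-C\sqrt x\big).$$

*Proof.* For complex $\zeta$ near zero,
$$\Lambda(\zeta):=\log\mathbb Ee^{\zeta X}=-\lambda\zeta+\tfrac12\operatorname{Var}(\nu)\zeta^2+O(|\zeta|^3).$$
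Let $1/x\le\omega\le4/x$. For real $|\alpha|\le1/x$,
$$\operatorname{Im}\Lambda(\alpha+i\omega)=\operatorname{Var}(\nu)\alpha\omega+O(x^{-3}).$$
By continuity this vanishes at some $\alpha=O(x^{-2})$. At that point $\Lambda=-\chi\omega^2/\pi^2+O(x^{-3})$ is real. For any $\varphi$, the function $h(y)=e^{\alpha y}\sin(\omega y+\varphi)$ then satisfies
$$\mathbb Eh(y+X)=e^\Lambda h(y).$$

(i) Take $q=C_0\log x$, $\omega=\pi/(x+1+2q)$ and $\varphi=\omega q$. Then $h\ge0$ on $[-q,x+1+q]$, and $c/x\le h\le C$ on $I=[0,x+1]$. For $C_0$ large and $y\in I$, steps with $|X|>q$ contribute at most $x^{-5}$ to $\mathbb E|h(y+X)|$. Hence
$$\mathbb E[h(y+X);\,y+X\in I]\le(e^\Lambda+Cx^{-4})h(y).$$
Iteration bounds the probability of staying in $I$ by $Cx\exp(-\chi t/x^2+Ct\log x/x^3)$, from any starting point. A walk of range at most $x$ stays in one of at most $x+2$ prescribed translates of $I$. This proves (i).

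(ii) Take $\omega=\pi/x$ and $\varphi=0$. Since $h\le0$ on $[-x,0]\cup[x,2x]$, for $y\in[0,x]$ we have
$$\mathbb E[h(y+X);\,y+X\in[0,x]]\ge e^\Lambda h(y)-e^{-cx}.$$
The left side is also at least $c'/x$. Indeed, a step toward the middle, with length between two fixed positive constants, has probability bounded below. Use this second bound when $h(y)\le c'/x$, and the first otherwise. In both cases the left side is at least $(e^\Lambda-x^{-4})h(y)$. So the walk from $1$ stays in $[0,x]$ for $t$ steps with probability at least $(c/x)\exp(-\chi t/x^2-Ct/x^3)$.

It remains to steer the last $\lceil x^{3/2}\rceil$ steps, from any point of $[0,x]$. First, $O(\sqrt x)$ inward steps bring the walk to distance at least $\sqrt x$ from both ends, with probability at least $e^{-C\sqrt x}$.

Next, follow the straight line from that point to the final height $x-2\sqrt x$. Divide the remaining time into $O(\sqrt x)$ pieces with lengths between $x$ and $3x$. The line moves by $O(\sqrt x)$ on each piece. By Donsker's theorem, a walk starting a piece within $\sqrt x/4$ of the line stays within $\sqrt x/2$ and finishes within $\sqrt x/4$ with probability at least $c$. Multiplying these probabilities proves (ii). ∎

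## B Constructing Flows from Weighted Paths

Consider $T$ consecutive steps of the network. Give an edge of cost $z$ a weight $\xi(z)>0$, and give a path the product of its edge weights. Declare some cost sequences of length $T$ *admissible*. A path is admissible if its cost sequence is.

**Lemma 2** (Spreading)**.** *Suppose that $A\ge T+1$, $\rho\ge1$ and $n\ge4A^6\rho$, and that the following hold.*

*(a) For each $t\le T$, consider the $t$-edge paths from a given node whose cost sequences occur as segments of admissible sequences. Their expected total weight is at most $A$.*

*(b) The total weight $Z$ of admissible paths satisfies $\mathbb EZ\ge n/A$.*

*(c) Every segment of an admissible path has weight at most $\rho$. Every initial or final segment has weight at most $A$.*

*Then, with probability at least $1-26/A$, there is a probability measure $\mu_0$ on admissible paths with $\mu_0(\gamma)\le4A\xi(\gamma)/n$. It puts mass at most $4A^6\rho/n$ on each node, and at most $4A^6/n$ on each node of the first and last layers.*

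*Proof.* Fix a path $\gamma$ and condition on its costs, assumed admissible. For a path $\gamma'$ meeting $\gamma$, a *run* is a maximal interval of layers on which their nodes agree. There are at most $A^{2j}$ ways to specify $j$ runs. Each run has weight at most $\rho$.

The edges of $\gamma'$ outside the runs are independent of the conditioning. By (a) and symmetry, a piece with one prescribed endpoint contributes expected total weight at most $A$. A piece with both endpoints prescribed contributes at most $A/n$. The conditional expected weight of admissible paths meeting $\gamma$ is therefore at most
$$\sum_{j\ge1}A^{2j}\rho^jA^2(A/n)^{j-1}\le2A^4\rho.\tag{8}$$
If $\gamma'$ has the same first node as $\gamma$, there is no initial piece and the first run has weight at most $A$. The bound becomes $2A^4$. The same holds for the last node.

Disjoint paths have independent costs, so Eq. 8 gives $\operatorname{Var}Z\le2A^4\rho\,\mathbb EZ$. Hence
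$$\mathbb P(Z<\mathbb EZ/2)\le8A^5\rho/n\le2/A.$$

Discard an admissible path if the total admissible weight meeting it exceeds $A^5\rho$. Also discard it if the total admissible weight through its first node, or through its last node, exceeds $A^5$. Its conditional probability of being discarded is at most $6/A$. Thus the discarded weight exceeds $\mathbb EZ/4$ with probability at most $24/A$.

Outside these two exceptional events, the remaining weight is at least $n/(4A)$. Normalizing it gives $\mu_0$. ∎

The end marginals of $\mu_0$ can be corrected exactly in a few more steps.

**Lemma 3** (Mixing)**.** *Let $Q\ge4$ and $j\ge\log_2Q+2$. Let $\mathbf a\le Q/n$ be a probability vector on a layer, independent of the costs of the next $j$ steps. Those steps can carry $\mathbf a$ to the uniform distribution at expected cost at most $Cj$, with every node mass at most $Q/n$. The same holds with the direction reversed.*

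*Proof.* The variables $E=M(\mathbf C_k(u,v))/n$ are independent standard exponentials. The growth assumption on $M$ gives
$$\mathbf C_k(u,v)\le C(1+nE).\tag{9}$$
We describe one step, using the $E$'s as costs.

Fewer than $n/4$ nodes have mass above $4/n$. Process them in a fixed order. Each splits its mass equally between its two cheapest edges to nodes not yet chosen. More than $n/2$ nodes are always available, so each chosen edge has expected $E$-cost $O(1/n)$.

Transport all remaining mass optimally to a multiple of the uniform distribution. We use the following consequence of [12]. If a linear program in nonnegative variables has $q$ equality constraints and independent standard exponential costs, its expected optimum is at most $q\max_i\hat x_i$, for any fixed feasible $\hat x$. Here $q=2n$, and the product coupling has entries at most $4/n^2$. The expected $E$-cost is thus at most $8/n$.

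By Eq. 9, the whole step has bounded expected cost. Its output satisfies $\max\mathbf a'\le\frac12\max\mathbf a+1/n$. After $\lceil\log_2Q\rceil$ steps all masses are at most $3/n$, and every later output is uniform. ∎

When the event in Lemma 2 fails, we use uniform marginals and an optimal assignment in each of the $T$ steps. By Eq. 9 and the assignment bounds in Section 2, this fallback has cost of $L^2$ norm $O(T)$. By Cauchy–Schwarz, its contribution to the expected cost is $O(T/\sqrt A)$.

## C Proof of the Upper Bound in Theorem 1

The definition of $w$ gives $\kappa w\le2\chi K/w^2$. Consequently
$$K\ge cw^3,\qquad \chi K/w^2\le\Psi\le3\chi K/w^2,\qquad (1+\sigma K)w\le C\Psi.\tag{10}$$
In Appendices C–E, the letter $R$ denotes a nonnegative function of the costs with
$$\mathbb ER\le C\eta\Psi,\qquad\text{equivalently}\qquad \mathbb ER\le CKw^{-5/2}\log w.$$
It may change from line to line. We prove
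$$\mathrm{OPT}\le bK+\Psi+R.\tag{11}$$

**Dividing the network.** Reserve $O(1)$ steps at each end to connect $\mathbf a_0$ and $\mathbf a_K$ to the uniform distribution by Lemma 3. Divide the other steps into $J=\lceil K/w^{7/2}\rceil$ stretches of nearly equal length. Each length lies between $cw^3$ and $w^{7/2}+1$.

For a large constant $C_1$, set
$$A=\exp(C_1\sqrt w\log w),\qquad x=w-7\log A,\qquad\lambda=\chi/x^2.$$
For $w_0$ large, we have $x\ge w/2$ and $4A^6e^x\le e^w\le B\le n$. Reserve $\lceil\log_2(4A^6)\rceil+2$ steps at both ends of each stretch. Call the remaining $T$ steps its *core*.

**The flow in a core.** Take $\xi(z)=e^{-(z-b-\lambda)}$. Call a sequence admissible if the heights
$$1+\sum_{i\le t}(z_i-b-\lambda),\qquad 0\le t\le T,$$
stay in $[0,x]$ and finish above $x-3\sqrt x$. We check Lemma 2 with $\rho=e^x$.

For (a), every segment of an admissible sequence has range at most $x$. Eq. 7 and Lemma 1(i) bound the expected weight by $Cx^2\exp(CT\log x/x^3)\le A$.

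For (b), admissible edges cost at most $x+b+1$, and $TM(x+b+1)/n\le1$ because $n\ge e^w$. The lower bound following Eq. 7 and Lemma 1(ii) give
$$\mathbb EZ\ge n\exp(-CT/x^3-C\sqrt x)\ge n/A.$$

For (c), a segment from height $y$ to height $y'$ has weight $e^{y-y'}\le e^x$. Initial segments have weight at most $e$, and final segments at most $e^{3\sqrt x}$.

Use Lemma 2, or its fallback, in every core. Connect the end marginals of each core to the uniform distribution by Lemma 3. The costs of those connecting steps are independent of the core. The resulting plan has every node mass at most $e^w/n$, so it is feasible and $\bar D\le w$.

**Its objective.** An admissible core path costs at most $(b+\lambda)T+x$. Mixing and fallbacks have total expected cost $O(J\log A)$. Hence
$$\langle S_K\rangle\le\lambda K+Jx+R\le\chi K/w^2+w+R.$$
Here we used $(J-1)w\le Kw^{-5/2}$ and $\lambda-\chi/w^2=O(w^{-3}\log A)$.

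A Markov chain maximizes entropy among path measures with given consecutive pair marginals. If Lemma 2 succeeds in the first core, then $\xi(\gamma)\le e^{1-x+3\sqrt x}$ gives
$$G\ge H(\mu_0)-\log n\ge x-1-3\sqrt x-\log(4A).$$
Otherwise $G\ge0$, since some layer is uniform. Thus $G\ge w-R$. Substituting these bounds into Eq. 3 proves Eq. 11. ∎

## D Proof of the Lower Bound in Theorem 1

Fix an optimizer. Let $m=\lceil w^{5/2}\rceil$. Extend $S$ by $S_i=0$ for $i<0$ and $S_i=S_K$ for $i>K$. Let $r_k(j)$ be the range of $S$ on $[k,k+j]$, and write $r_k=r_k(m)$. In this appendix and the next, unspecified sums over $k$ run from $0$ to $K-1$.

### D.1 Merging requires path entropy

By the Markov property,
$$H(\mu)=H(v_0,\dots,v_k)+H(v_k,\dots,v_K)-H(v_k)\ge H(\mathbf a_0)+H(\mathbf a_K)-H(\mathbf a_k).$$
Thus $G\ge D(\mathbf a_k)-2\log\beta$ for every $k$. In particular,
$$G\ge\bar D-2\log\beta.\tag{12}$$

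### D.2 Path entropy and small ranges both have a cost

Let $\psi(r)=\chi/r^2$ on $[w/2,2w]$, extended to $[0,\infty)$ by its tangent lines at the two endpoints. This function is convex and is at most $\min\{\chi/r^2,12\chi/w^2\}$. It is nonpositive for $r\ge3w$.

Let $r$ be the range of an $m$-step walk with steps $z-b$, $z\sim\nu$. Then
$$\mathbb Ee^{m\psi(r)}\le Cw^3.\tag{13}$$
Indeed, Lemma 1(i) bounds the contribution of $r\le w/4$ by $Cw^2e^{(12-16)\chi m/w^2}$. Each unit interval between $w/4$ and $3w$ contributes at most $Cw^2$. Larger ranges contribute at most $1$.

Group the windows $[k,k+m]$, $0\le k\le K-m$, by the residue of $k$ modulo $m$. Within a group, the ranges of the walk are independent. Eq. 7, Hölder's inequality and Eq. 13 show that
$$Y=\frac1n\sum_{\text{paths}}\exp\Big(-S_K+\sum_{k=0}^{K-m}\psi(r_k)\Big)\quad\text{satisfies}\quad\mathbb EY\le(Cw^3)^{K/m}.$$
Hence $\log(1+Y)\le R$.

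Apply the Gibbs inequality $H(\mu)+\langle\phi\rangle\le\log\sum_\gamma e^{\phi(\gamma)}$. The windows omitted from $Y$ contribute at most $12\chi m/w^2\le C\eta\Psi$. We obtain
$$\langle S_K\rangle\ge G+\sum_k\langle\psi(r_k)\rangle-R.\tag{14}$$

The same argument without $\psi$ gives $G\le\langle S_K\rangle+R$. By Eqs. 3 and 11, it follows that
$$(1-\varepsilon)\langle S_K\rangle\le\Psi+R.\tag{15}$$

### D.3 Large ranges force concentration

For a node $v$, let $\delta(v)\ge0$ be the maximum of $-\sum_i(z_i-b)$ over all network segments through $v$ with at most $4m$ edges. Summing Eq. 7 over the numbers of edges before and after $v$ gives $\mathbb Ee^{\delta(v)}\le(4m+1)^2$.

Put $\ell_k=\log(n\mathbf a_k(v_k))$. By Jensen's inequality,
$$\big\langle(\delta(v_k)-\ell_k)_+\big\rangle\le Y_k:=\log\Big(1+\frac1n\sum_{v\in V_k}e^{\delta(v)}\Big),\qquad\mathbb EY_k\le C\log w.\tag{16}$$
In particular $\langle\delta(v_k)\rangle\le D(\mathbf a_k)+Y_k$.

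Fix $j\in\{m,2m\}$, and set
$$U_k=\max_{k-j\le i\le k}S_i,\qquad d_k(j)=U_k-\min_{k\le i\le k+j}S_i.$$
The maximum precedes the minimum, so $d_k(j)\le\delta(v_k)$. Moreover,
$$r_k(j)=d_k(j)+U_{k+j}-U_k.$$
We have $U_k\ge0$ for $0\le k<j$, and $U_k\le U_K\le S_K+\delta(v_K)$ for $k\ge K$. Telescoping gives
$$\sum_kr_k(j)\le\sum_k\delta(v_k)+j\big(S_K+\delta(v_K)\big).$$
Average under $\mu$. Use Eqs. 15 and 16, the bound $j/w^3\le Cw^{-1/2}$, and $D(\mathbf a_0),D(\mathbf a_K)\le\log\beta$. This yields
$$\sum_k\langle r_k(j)\rangle\le K\bar D+w^3R,\qquad j\in\{m,2m\}.\tag{17}$$

### D.4 Combining the inequalities

Define
$$\Gamma=K\bar D-\sum_k\langle r_k\rangle,\qquad g(r)=\psi(r)-\frac{\chi}{w^2}+\frac{2\chi}{w^3}(r-w).$$
Convexity gives $g\ge0$. Substituting Eq. 14 into Eq. 3 and rearranging,
$$\begin{aligned}\mathrm{OPT}-bK-\Psi+R\ \ge\ &(1-\varepsilon)(G-\bar D)+\Big(\frac{2\chi K}{w^3}-\kappa\Big)(w-\bar D)\\&+\frac{2\chi}{w^3}\Gamma+\sum_k\langle g(r_k)\rangle.\end{aligned}\tag{18}$$

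The first and third terms on the right are at least $-R$, by Eqs. 12 and 17. The fourth is nonnegative. The second vanishes unless $w=\log B$. In that case both of its factors are nonnegative, because the capacity constraint gives $\bar D\le\log B$.

Therefore $\mathrm{OPT}\ge bK+\Psi-R$. Together with Eq. 11, this proves Theorem 1. ∎

## E Proof of the Collapse Theorem

By Eq. 11, the left side of Eq. 18 is at most $R$. Each of the four terms on the right is at least $-R$, so each is also at most $R$. Hence
$$|G-\bar D|\le R,\qquad|\Gamma|\le w^3R,\qquad\sum_k\langle g(r_k)\rangle\le R.\tag{19}$$

Write $\|X_k\|=\mathbb E\,K^{-1}\sum_k\langle|X_k|\rangle$. The function $\psi$ is convex and has second derivative at least $cw^{-4}$ on $[w/2,2w]$. Thus
$$g(r)\ge cw^{-2}\min\big\{|r/w-1|,\ |r/w-1|^2\big\}.$$
Eq. 19 and Cauchy–Schwarz now give
$$\|r_k-w\|\le C\sqrt\eta\,w,\qquad\mathbb E|\bar D-w|\le C\sqrt\eta\,w.\tag{20}$$
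Since $r_k(2m)\ge r_k$, Eqs. 17 and 19 also give $\|r_k(2m)-r_k\|\le C\eta w$.

For $k\ge m$, let $U,u$ be the maximum and minimum of $S$ on $[k-m,k]$. Let $U',u'$ be those on $[k,k+m]$. Then
$$\delta(v_k)\ge U-u'=(U-u)+(U'-u')-(U'-u)\ge r_{k-m}+r_k-r_{k-m}(2m).$$
For $k<m$, use $\delta(v_k)\ge0$ and $m/K\le C\eta$. These bounds imply
$$\|(w-\delta(v_k))_+\|\le C\sqrt\eta\,w.$$
By Eq. 16, the same bound holds for $\|(w-\ell_k)_+\|$.

The average of $\langle\ell_k\rangle$ over $k$ is $\bar D+D(\mathbf a_0)/K$. So Eq. 20 and the identity $|\ell_k-w|=\ell_k-w+2(w-\ell_k)_+$ give $\|\ell_k-w\|\le C\sqrt\eta\,w$. This proves Eq. 5.

Finally, Eq. 3 gives
$$\langle S_K\rangle=(\mathrm{OPT}-bK)+\varepsilon(G-\bar D)+(\varepsilon-\sigma K)\bar D.$$
By Theorem 1 and Eqs. 10, 19 and 20, its expected distance from
$$\Psi+(\varepsilon-\sigma K)w=w+\chi K/w^2$$
is at most $C\sqrt\eta\,\Psi$. This proves Eq. 6. ∎

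## F Proof of Theorem 3

Take $\xi(z)=e^{-z/\varepsilon}/L(1/\varepsilon)$ and $p=\min\{2,\varepsilon\}>1$. Then $\tilde\nu=\xi\,dM$ is a probability measure. Since $f$ increases on $(0,1]$,
$$\int\xi^{p-1}\,d\tilde\nu=\exp\Big(\frac p\varepsilon\big(f(1/\varepsilon)-f(p/\varepsilon)\big)\Big)\le1.\tag{21}$$
Eq. 3 becomes
$$F=Kf(1/\varepsilon)+\varepsilon I(\mu),\qquad I(\mu)=\Big\langle\log\frac{n\mu(\gamma)}{\xi(\gamma)}\Big\rangle.\tag{22}$$

**The value.** The Gibbs inequality gives $I(\mu)\ge-\log(n^{-1}\sum_\gamma\xi(\gamma))$. The normalized sum has mean at most $1$, so the negative part of $I(\mu)$ has bounded expectation.

For the upper bound, set $A=\rho=K^{C_2}$, with $C_2$ large enough that $A\ge K^2$ and $(K+1)^2\rho^{1-p}\le1/2$. Choose $c$ small enough that $n\ge4A^7$. Use a single core of length $T=K-O(\log K)$. Call a path admissible if every segment has weight at most $\rho$.

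Conditions (a) and (c) of Lemma 2 are immediate. By Eq. 21 and a union bound, a sequence of independent $\tilde\nu$-costs is admissible with probability at least $1/2$. Using $e^{-y}\ge1-y$ in the edge law gives
$$\frac{\mathbb EZ}{n}\ge\frac12-\frac Kn\int M\,d\tilde\nu\ge\frac14,$$
which verifies (b).

On success, the bound on $\mu_0$ shows that its mean cost minus $\varepsilon(H(\mu_0)-\log n)$ is at most $Tf(1/\varepsilon)+\varepsilon\log(4A)$. Connect the core to the prescribed marginals, and use the fallback on failure, as in Appendix C. This gives $\mathbb E(\mathrm{OPT}-Kf(1/\varepsilon))_+\le C\log K$. The first claim follows, and the optimizer satisfies $\mathbb E|I(\mu)|\le C\log K$.

**The intermediate distributions.** For $v\in V_k$, let $W^-(v)$ be the total weight of paths from $V_0$ to $v$. Let $W^+(v)$ be that of paths from $v$ to $V_K$. These two variables are independent. We bound their moments by the spine argument of [15].

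Condition on the costs of one path $\gamma$ from $v$ to $V_K$. Decomposing into runs as in Lemma 2 gives
$$\mathbb E[W^+(v)\mid\gamma]\le\sum_{j\ge1}n^{-(j-1)}\sum_{\text{choices of }j\text{ runs}}\ \prod_{\text{runs}}\xi(\text{run}).$$
Write $(W^+)^p=\sum_\gamma\xi(\gamma)(W^+)^{p-1}$. The function $y^{p-1}$ is concave and subadditive. Conditional Jensen and Eq. 21 therefore yield
$$\mathbb E(W^+(v))^p\le\sum_{j\ge1}(K+1)^{2j}n^{-(p-1)(j-1)}\le2(K+1)^2.$$
The same bound holds for $W^-$. Thus $W=W^-W^+$ satisfies $\mathbb EW(v)^p\le4(K+1)^4$.

Apply the log-sum inequality to Eq. 22, and then the Gibbs inequality on $V_k$:
$$I(\mu)\ge D(\mathbf a_k)-\langle\log W(v_k)\rangle\ge\Big(1-\frac1p\Big)D(\mathbf a_k)-\frac1p\log\Big(\frac1n\sum_{v\in V_k}W(v)^p\Big).$$
Consequently,
$$\Big(1-\frac1p\Big)\max_kD(\mathbf a_k)\le I(\mu)+\log\Big(1+\frac1n\sum_{k=0}^K\sum_{v\in V_k}W(v)^p\Big).$$
The right side has expectation $O(\log K)$, which proves the second claim. ∎
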